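# THE PRICE OF NON-ADAPTIVITY IN RELAXATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer showed that averaging prevents jamming in relaxation algorithms without passing information from one map to another. We determine how efficient deterministic averaging schemes with this property can be. The setting is exact block minimization of a Lipschitz cost that is convex in each of $p\ge3$ blocks of arbitrary dimension, with bounded initial gap and bounded trial steps. Let $N(\epsilon)$ be the worst-case number of iterations at which some block could still lower the cost by $\epsilon$. Meyer's rule has $N(\epsilon)$ of order $\epsilon^{-2}$, and no memoryless time-invariant rule with an essentially cyclic order improves on that order. A cyclic scheme with preassigned thresholds achieves $N(\epsilon)=O\big(\epsilon^{-1}\exp\sqrt{8\ln(p-1)\ln(1/\epsilon)}\big)$. The constant $8\ln(p-1)$ cannot be lowered, even if every block has a clock and remembers all of its own past.

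## I. INTRODUCTION

A relaxation algorithm looks for a point of
$$D(P)=\{z\in T\mid z\in A_j(z),\ j=1,\dots,p\}.$$
It consults one of the point-to-set maps $A_j(.)$ at each iteration and measures its progress with a cost $v(.)$. The basic instance is block minimization.

**Hypothesis 1:**

(i) $T=T_1\times\dots\times T_p\subset E^n$, where each $T_j$ is non-empty, compact and convex.

(ii) $v(.)$ is convex in each block and is 1-Lipschitz in the Euclidean norm.

(iii) $A_j(z)$ is the set of minimizers of $v(.)$ on the $j$-th *slice* through $z$, that is, on the points of $T$ that agree with $z$ outside block $j$.

The *gain* of the $j$-th map and the *residual* are
$$g_j(z)=\inf\{v(z)-v(y)\mid y\in A_j(z)\},\qquad g(z)=\max_j g_j(z).$$
Under Hypothesis 1, the gains are 2-Lipschitz and $g(.)$ vanishes exactly on $D(P)$. We study algorithms of the following form.

**Algorithm 1:** Choose $z_1$ in $T$.

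*Step 0:* Set $i=1$.

*Step 1:* Pick $y_i$ in $A_{m(i)}(z_i)$. Let $\Delta_i=v(z_i)-v(y_i)$ and $d_i=\|y_i-z_i\|$.

*Step 2:* Choose $\mu_i$ in $[0,1]$.

*Step 3:* Let $z_{i+1}=z_i+\mu_i(y_i-z_i)$, increase $i$ by one and return to Step 1.

With $\mu_i=1$ and a cyclic order, cluster points may lie outside $D(P)$ when $p\ge3$ [14], though not when $p=2$ [6]. This failure is called jamming. It can be prevented by choosing $m(i)$ adaptively ([4], [11]). Meyer [12] showed that one may instead fix $\{m(i)\}$ and take
$$\mu_i=\min\{1,\Delta_i/d_i\},\tag{1}$$
with no move when $\Delta_i\le0$. He assumes conditions that follow from Hypothesis 1, together with the following condition of Fiorot and Huard [5].

**Hypothesis 2:** For some integer $r$, any $r+1$ consecutive terms of $\{m(i)\}$ include all of $1,\dots,p$.

In our setting, Meyer's theorem says that for each $\epsilon>0$ only finitely many iterations have $g(z_i)\ge\epsilon$. To ask how many, we normalize the two bounds that enter his proof.

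**Hypothesis 3:** $v(z_1)-\min_T v\le1$, and $d_i\le2$ at every iteration of the run.

A *scheme* is a method of choosing $m(i)$ and $\mu_i$. For a given scheme and a given $p$, let $N(\epsilon)$ be the supremum of the number of iterations with $g(z_i)\ge\epsilon$. The supremum is over all problems, of any dimension, that satisfy Hypothesis 1, and all finite runs that satisfy Hypothesis 3.

The greedy scheme, which evaluates all $p$ maps and then takes the best step, has $N(\epsilon)=O(p/\epsilon)$. Fixing $\{m(i)\}$ does not by itself exclude this scheme, since it can be simulated by rejecting steps. What distinguishes (1) is that nothing learned from one map is used for another. We therefore call a scheme **non-adaptive** if

- the sequence $\{m(i)\}$ is fixed in advance, and
- $\mu_i$ is a deterministic function of $i$ and of the pairs $(\Delta_t,d_t)$ with $t\le i$ and $m(t)=m(i)$.

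The function is arbitrary, so each block has a clock and unlimited private memory. We call the scheme **stationary** if, in addition, Hypothesis 2 holds and $\mu_i=\phi(\Delta_i,d_i)$ for a single function $\phi$.

Our main result is that, for every $p\ge3$,
$$\min_{\text{non-adaptive schemes}}\ \limsup_{\epsilon\to0}\ \frac{\ln(\epsilon N(\epsilon))}{\sqrt{\ln(1/\epsilon)}}=\sqrt{8\ln(p-1)}.\tag{2}$$
Thus the price of non-adaptivity is not bounded by any power of $\ln(1/\epsilon)$, but it can be kept below every positive power of $1/\epsilon$. Section II gives a memoryless scheme that attains the minimum, and Section III proves the lower bound. Section IV shows that rule (1) has $N(\epsilon)$ of order $\epsilon^{-2}$ and that no stationary scheme achieves $o(\epsilon^{-2})$.

The closest quantitative results known to us are upper bounds for reaching a first approximate solution. Lyu and Li [10] obtain order $\epsilon^{-2}$, up to logarithms, for a first-order residual by restricting block steps to a diminishing radius. When $\epsilon$ is known in advance, one may simply reject all gains below $\epsilon$. Such "lazy" updates are used for potential games in [2], where the need to specify the precision is noted as a limitation. In (2), one scheme must serve all values of $\epsilon$.

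Several ingredients have precedents. Acceptance thresholds go back to the threshold Jacobi method [13], and schedules with a nested dyadic pattern appear in [1] and [9]. Our restriction on information is in the spirit of uncoupled dynamics [7]. The chain in Lemma 3 is a variant of the zero-chains used in complexity lower bounds [3].

## II. A NON-ADAPTIVE THRESHOLD SCHEME

Let $b\ge2$ be an integer prime to $p$. Let $\kappa(i)$ be the largest $k$ such that $b^k$ divides $i$, and put
$$\theta_k=b^{-k^2/2},\qquad k=0,1,2,\dots$$

**Algorithm 2:** Use Algorithm 1 with $m(i)\equiv i \pmod p$ and with the following Step 2.

*Step 2:* If $\Delta_i\ge\theta_{\kappa(i)}$, *accept* the iteration by letting $\mu_i=1$; else let $\mu_i=0$.

The next lemma requires neither convexity nor continuity.

**Lemma 1:** Let $v(.)$ be any real function on a set $T$, and let the maps $A_j(.)$ take non-empty subsets of $T$ as values. Suppose that either

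(a) $b=p+1$, or

(b) $b=p-1\ge2$, and $g_j(y)\le0$ whenever $y$ is in $A_j(z)$.

If Algorithm 2 generates a sequence with $v(z_1)-v(z_i)\le V$ for all $i$, then at most $pb^k(1+2V/\theta_k)$ indices satisfy $g(z_i)\ge\theta_k$.

*Proof:* The accepted iterations cut the positive integers into intervals $(s,t]$ on each of which $z_i$ is constant. The first has $s=0$, and a last one may be infinite. Consider an interval on which $z_i=z$ and $g_j(z)\ge\theta_k$.

Call $i$ a *test* if $b^k$ divides $i$ and $m(i)=j$. A test in the interval is accepted, so it equals $t$ and satisfies $\Delta_t\ge\theta_k$. Any $pb^k$ consecutive integers contain a test. Hence $t-s\le pb^k$.

Suppose that $s>0$ and that $\Delta_s$ and $\Delta_t$ are both less than $\theta_k$. Since both iterations were accepted, $b^{k+1}$ divides $s$ and $t$. The integers $s+qb^k$, $1\le q\le b$, therefore lie in $(s,t]$. In case (a), one of them is a test. In case (b), one of the $p$ integers with $0\le q\le b$ is a test, and it is not $s$ because $g_{m(s)}(z)\le0$. In both cases $\Delta_t\ge\theta_k$, a contradiction.

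Thus each interval under consideration either is the first one or has an endpoint at which the cost drops by at least $\theta_k$. There are at most $1+2V/\theta_k$ such intervals. □

**Theorem 1:** For $p\ge3$ and $0<\epsilon<1$, Algorithm 2 with $b=p-1$ satisfies
$$N(\epsilon)\le\frac{3pb^{3/2}}{\epsilon}\exp\sqrt{8\ln b\,\ln(1/\epsilon)}.$$

*Proof:* Block minimization satisfies (b), and we may take $V=1$. Choose $q$ with $\theta_{q+1}\le\epsilon<\theta_q$. Lemma 1 gives
$$N(\epsilon)\le 3p\,b^{q+1}/\theta_{q+1}=3p\,b^{3/2}\,b^{q^2/2}\,b^{2q}.$$
Now $b^{q^2/2}<1/\epsilon$, and consequently $2q\ln b\le\sqrt{8\ln b\,\ln(1/\epsilon)}$. □

Algorithm 2 also prevents jamming under the basic Hypotheses 1 and 2 of [12], without the stronger Hypothesis 4 used there for averaging.

**Corollary 1:** Let $T$ be closed in $E^n$, and let $v(.)$ and $A_j(.)$ be as in Lemma 1. Suppose that whenever $z$ is in $T$ but not in $A_j(z)$, there is a neighborhood of $z$ in $T$ on which $v(.)$ is bounded below and $g_j(.)$ has a positive lower bound. Then every cluster point of Algorithm 2 with $b=p+1$ is in $D(P)$.

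*Proof:* A cluster point outside $D(P)$ has such a neighborhood, which is visited infinitely often. The non-increasing sequence $\{v(z_i)\}$ is then bounded below, while $g(z_i)\ge\theta_k$ infinitely often for some $k$. This contradicts Lemma 1. □

## III. A LOWER BOUND FOR NON-ADAPTIVE SCHEMES

Fix a non-adaptive scheme and a number $\sigma$ in $(0,1]$. We first run the scheme on a problem whose variables are available only during prescribed periods. We then show that a fixed cost produces the same run.

A **script** consists of:

(i) finitely many variables $x_e\in[0,h_e]$, with $0<h_e\le1$, each assigned to one of the $p$ blocks;

(ii) a polynomial $u(z)=\sum a_ex_e-\sum a_{ef}x_ex_f$, where the second sum is over pairs in different blocks and $a_{ef}\ge0$;

(iii) for each variable, a *period* $(s_e,t_e]$, where $s_e\ge0$ is an integer and $t_e>s_e$ is an integer or $\infty$.

We say that $x_e$ *opens* at $s_e$ and *closes* at $t_e$, and that it is *unclosed* if $t_e=\infty$. Its *weight* $W_e$ is the maximum of $|\partial_eu|$ on the box $Q=\prod[0,h_e]$. It is *simple* if it enters $u$ only through the term $-W_ex_e$. We take $h_e=1$ unless stated otherwise. A block without variables is regarded as a single point.

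The **rehearsal** of a script starts at $z_1=0$. Write $x_e(i)$ for the components of $z_i$. A variable is *live* at iteration $i$ if $i$ is in its period and $\partial_eu(z_i)<0$. Let $y_i^j$ be obtained from $z_i$ by raising each live variable of block $j$ to its upper bound. The scheme computes $z_{i+1}$ as in Algorithm 1, using $y_i=y_i^{m(i)}$ and $\Delta_i=u(z_i)-u(y_i)$.

An iteration is a *jump* if it increases some variable by at least $\sigma$. We select one such variable and call it the *trigger* of the jump. The script is **legal** if, for each $e$, every endpoint $s_e$ or $t_e$ other than $0$ and $\infty$ is a jump of a block that does not contain $x_e$.

To each such endpoint of a legal script we attach a *gate*. With $x_f$ the trigger of that endpoint, the opening and closing gates of $x_e$ are, respectively,
$$\frac{W_e}{\sigma}\,x_e\,\big(x_f(s_e+1)-x_f\big)_+,\qquad
\frac{W_e}{\sigma}\,\big(x_e-x_e(t_e+1)\big)_+\big(x_f-x_f(t_e)\big)_+ .\tag{3}$$
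Let $\hat v$ be the sum of $u$ and all the gates, and let $v=\max\{\hat v,-1\}$.

**Lemma 2:** Consider a legal script and an integer $I\ge1$. Let $T\subset Q$ be a product of compact convex sets, one per block. Suppose that, for all $i\le I$ and all $j$, the points $z_i$ and $y_i^j$ are in $T$ and $u(y_i^j)\ge-1$. Then $v(.)$ is convex in each block, $v(z_1)-\min_Tv\le1$, and the first $I$ iterations of the rehearsal are a run of the scheme on $(T,v)$. Moreover,
$$g_j(z_i)=u(z_i)-u(y_i^j)\qquad(i\le I).$$

*Proof:* The polynomial $u$ is affine in each block. Each gate is a product of non-negative convex functions of variables in different blocks. Hence $\hat v$ and $v$ are convex in each block.

During the rehearsal the variables never decrease, so the derivatives $\partial_eu(z_i)$ never increase. In particular,
$$x_e(i)>0\quad\text{implies}\quad\partial_eu(z_i)<0.\tag{4}$$

All gates vanish at $z_i$ and at $y_i^j$. For an opening gate, the first factor is zero if $i\le s_e$ and the second is zero if $i>s_e$. For a closing gate, the first factor is zero unless $x_e$ has been raised to form $y_i^j$. In that case $i\le t_e$ and $x_f$ is outside block $j$, so the second factor is zero.

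Now let $z'$, with components $x'_e$, lie in the $j$-th slice through $z_i$. Let $\chi_e=1$ if $i$ is outside the period of $x_e$, and let $\chi_e=0$ otherwise. If $x_e$ is in block $j$ and $\chi_e=1$, one of its gates has first factor $(x'_e-x_e(i))_+$ and second factor at least $\sigma$. Discarding the other gates gives
$$\hat v(z')-u(z_i)\ \ge\sum_{e\text{ in block }j}\Big[\partial_eu(z_i)\,(x'_e-x_e(i))+\chi_eW_e\,(x'_e-x_e(i))_+\Big].$$
The term of a live variable is smallest at $x'_e=h_e$. The term of any other variable is non-negative. For $x'_e<x_e(i)$ this follows from (4). For $x'_e>x_e(i)$ it follows from $\chi_e=1$ or from $\partial_eu(z_i)\ge0$.

Thus $y_i^j$ minimizes $\hat v$ on the slice. The minimum is $u(y_i^j)\ge-1$, so $v=\hat v$ on the slice. Finally, $v(z_1)=0$ and $v\ge-1$. □

We shall build scripts in stages, using two observations.

**(R1)** Closing a variable at $s$, or adding or removing a simple variable that opens at $s$, leaves the first $s$ iterations unchanged.

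**(R2)** Suppose that all variables of a block are closed by time $s$, except for one simple variable $x_e$. Then changes to other blocks that preserve the first $s$ iterations do not affect the motion of $x_e$.

Observation (R2) is where non-adaptivity enters. During its period, $x_e$ supplies its block with the pair $(W_e(h_e-x_e),\,h_e-x_e)$, and the block's choices depend only on the time and on its own pairs.

To handle schemes that seldom jump, we need a supply of gains that renews itself without jumps. A **chain** of scale $w$ starting at $s$ consists of variables $x_1,\dots,x_M$, assigned alternately to two blocks, that contribute
$$-wx_1-w\sum_{q=2}^Mx_q(2x_{q-1}-1)$$
to $u$. The period of $x_1$ is $(s,\infty)$ and the other periods are $(0,\infty)$. Each weight is at most $3w$.

**Lemma 3:** Add a chain starting at $s$ to two blocks whose other variables are closed by time $s$. Then the first $s$ iterations are unchanged, and for $i>s$:

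(i) $x_1$ is live, and for $q\ge2$ the variable $x_q$ is live exactly when $x_{q-1}(i)>1/2$. The live variables form an initial segment of the chain.

(ii) For each of the two blocks, $\|y_i^j-z_i\|_1\le2\|y_i^j-z_i\|_\infty\le2$.

(iii) If some $x_q(i)<3/4$, then $u(z_i)-u(y_i^j)\ge w/8$ for one of the two blocks.

*Proof:* With $x_{M+1}=0$, we have
$$-\partial_1u=w(1+2x_2),\qquad-\partial_qu=w(2x_{q-1}-1+2x_{q+1})\quad(q\ge2).$$
Consider the property that $x_q>0$ implies $x_{q-1}>1/2$ for all $q\ge2$. It holds initially. While it holds, $x_{q-1}\le1/2$ forces $x_q=x_{q+1}=0$, so $x_q$ is not live. The property therefore persists. This proves (i) and shows that no chain variable is live during the first $s$ iterations.

When $x_{q+2}$ first becomes live, it equals zero and $x_q>1/2$. From then on, $1-x_q$ and $1-x_{q+2}$ are multiplied by the same factors $1-\mu_i$. Hence $1-x_q\le(1-x_{q+2})/2$, and summing a geometric series gives (ii).

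For (iii), the first variable below $3/4$ is live and satisfies $-\partial_qu\ge w/2$. □

We come to the main construction. Between two jumps that lower the cost very little, we offer a larger gain to each of the other $p-2$ blocks. If one of them declines, the scheme spends those iterations at a large residual. If all of them jump, we obtain two jumps that are $p-1$ times closer together, and we raise the offer.

**Lemma 4:** Let $p\ge3$, $b=p-1$ and $K\ge1$. Suppose that $\sigma>0$ and $w_0\ge\dots\ge w_K=w_{K+1}>0$ satisfy
$$2\sigma b^Kw_k\le w_{k+1}\quad(0\le k\le K),\qquad120pKw_0\le\sigma^3.\tag{5}$$
Then for every non-adaptive scheme there is a $k$ in $\{0,\dots,K\}$ such that
$$N(w_k/8)\ge\frac{b^k}{36pK^2w_{k+1}}.\tag{6}$$

*Proof:* Put $\eta=1/(18pK)$ and $H=\lceil\eta b^K/w_K\rceil$. By (5), we have $\sigma b^K\le1/2$, $w_0\le\eta$ and $H\ge b^K$.

We build the script in *episodes*. An episode begins at a time $s$ that is zero or a jump. At that time the script is legal, all finite endpoints are at most $s$, and all unclosed variables are in block $m(s)$. Initially the script is empty, $s=0$, and we set $m(0)=1$.

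Each episode credits some iterations to one level $k$. Its *score* is the number of credited iterations multiplied by $w_{k+1}/b^k$. To begin an episode, give a block $j\ne m(s)$ a simple variable of weight $w_K$ and period $(s,\infty)$.

*Case 1: This variable makes no jump in $(s,s+b^K)$.* Extend it to a chain of scale $w_K$ with $H+1$ variables, using a second block different from $j$ and $m(s)$. By Lemma 3(i), the extension has no effect while $x_1\le1/2$. Since $\sigma b^K\le1/2$, the chain makes no jump in $(s,s+b^K)$.

Let $t$ be the first jump of the chain, or $s+H$ if there is no earlier one. Then $b^K\le t-s\le H$. At most one new chain variable becomes live per iteration, so the last variable is still zero at iteration $t$. By Lemma 3(iii), every iteration in $(s,t]$ offers a gain of at least $w_K/8$. Credit all of them to level $K$.

Delete the chain variables that are not yet live at iteration $t$. This changes neither the first $t$ iterations nor their gains. If $M$ variables remain, the first $M-1$ exceed $1/2$ at iteration $t$. By Lemma 3(ii), each earlier iteration moved the chain by less than $2\sigma$ in the $\ell_1$ norm. Therefore
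$$M\le1+4\sigma(t-s)\le3(t-s)/b^K,$$
and the total weight of the chain is at most nine times the score.

*Case 2: This variable first jumps at some $t<s+b^K$.* Call a pair $(s,t)$ a *bracket* if

- the script is legal, its finite endpoints are at most $s$, and $s$ is zero or a jump;
- $t>s$ is a jump and $m(t)\ne m(s)$;
- the only unclosed variable outside block $m(s)$ is a simple variable of block $m(t)$.

The *rank* of a bracket is the integer $k$ with $b^k\le t-s<b^{k+1}$. We start with a bracket of rank less than $K$. We maintain the condition that every variable introduced in this episode has weight at most $w_{k+1}$, where $k$ is the current rank.

Given a bracket of rank $k$, give each of the $p-2$ blocks other than $m(s)$ and $m(t)$ a simple *trial* variable of weight $w_k$ and period $(s,\infty)$. By (R1) and (R2), $t$ remains a jump, and each trial variable moves as it would without the others. There are two possibilities.

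(a) *Every trial variable jumps in $(s,t)$.* Their first jumps, together with $s$ and $t$, are $p$ times belonging to distinct blocks. They cut $[s,t]$ into $b$ intervals. The shortest one, $[s',t']$, satisfies $1\le t'-s'<b^k$.

Close at $s'$ all unclosed variables outside blocks $m(s')$ and $m(t')$, deleting those whose period would be empty. By (R1) and (R2), $(s',t')$ is a bracket. Its rank is less than $k$, so the condition on weights is preserved. Rename it $(s,t)$ and repeat.

(b) *Some trial variable makes no jump in $(s,t)$.* Keep one such variable, the *bait*, and remove the other variables of this trial. Through iteration $t$, the bait is at most $\sigma b^K\le1/2$. Every iteration in $(s,t]$ therefore offers a gain of at least $w_k/2$. Credit $b^k$ of them to level $k$. The score is $w_{k+1}$.

Possibility (a) cannot occur at rank zero, so (b) occurs within $K$ trials. The episode introduces at most $pK$ variables, and all except the bait have weight at most $w_{k+1}$. By (5), the bait satisfies $W_e\le w_{k+1}/\sigma$, and $W_ex_e\le w_{k+1}$ through iteration $t$.

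*End of an episode.* If the sum $\Phi$ of the scores so far is at least $\eta$, stop and put $I=t$. This always happens if $t=s+H$ in Case 1. Otherwise $t$ is a jump of a variable of this episode. Close at $t$ all unclosed variables outside block $m(t)$, and begin the next episode at $t$. Later episodes do not alter the first $t$ iterations or their gains.

Each score lies between $w_K$ and $2\eta$. The construction therefore stops, with $\eta\le\Phi\le3\eta$. We now verify Hypotheses 1 and 3 for $T=Q$.

*Trial steps and cost.* At any iteration, the live variables of a block are at most one simple variable or part of one chain. The variables of a chain that lie in the same block close together, and the proof of Lemma 3(ii) applies to them until they do. Hence $\|y_i^j-z_i\|_1\le2$, and so $d_i\le2$.

The weight estimates in the two cases give, for $i\le I$,
$$\sum_eW_ex_e(i)\le3pK\Phi\le\tfrac12,\qquad\sum_eW_e\le\frac{3pK\Phi}{\sigma}\le\frac1\sigma.\tag{7}$$
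All weights are at most $3w_0$. Thus $u(y_i^j)\ge-\frac12-6w_0\ge-1$, and Lemma 2 applies.

*Lipschitz constant.* The function $\hat v$ is continuous and piecewise polynomial, so it suffices to bound its gradient on each piece. A gate of $x_e$ involves two variables, and both of its partial derivatives are at most $W_e/\sigma$ in absolute value. By (7),
$$\|\nabla\hat v\|_1\le(1+4/\sigma)\sum_eW_e\le5/\sigma^2.$$

Let $G$ be the sum of the terms of $u$ and the gates that belong to the variables of one episode. We bound its partial derivatives in absolute value.

In Case 2, each is at most $3pKw_0/\sigma$. In Case 1, the polynomial, the opening gate, and the first factors of the closing gates each contribute at most $3w_0/\sigma$. Differentiating the second factors of the closing gates contributes at most
$$\frac{3w_0}{\sigma}\sum_e\big(1-x_e(t_e+1)\big)\le\frac{12w_0}{\sigma},$$
where the sum is over the closed variables of the chain and Lemma 3(ii) is applied to each of its two blocks. In both cases, each partial derivative of $G$ is at most $7pKw_0/\sigma$.

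Variables left unclosed at the end of an episode are closed during the next one, unless the construction stops first. Thus $G$ involves only variables of its own episode and of the two adjacent ones. It follows that $\|\nabla\hat v\|_\infty\le21pKw_0/\sigma$. By (5),
$$\|\nabla\hat v\|^2\le\|\nabla\hat v\|_1\|\nabla\hat v\|_\infty\le105pKw_0/\sigma^3\le1.$$
Hence $\hat v$ and $v$ are 1-Lipschitz.

*Counting.* Let $S_k$ be the number of iterations credited to level $k$. By Lemma 2, $S_k\le N(w_k/8)$. Since
$$\sum_{k=0}^KS_kw_{k+1}/b^k=\Phi\ge\eta$$
and $K+1\le2K$, some term is at least $\eta/(2K)$. This is (6). □

It remains to choose the levels.

**Theorem 2:** Let $p\ge3$ and $0<c<\sqrt{8\ln(p-1)}$. There are constants $C$ and $\delta_0>0$, depending only on $p$ and $c$, with the following property. For every non-adaptive scheme and every $\delta$ in $(0,\delta_0)$, some $\epsilon$ in $[\delta^C,\delta]$ satisfies
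$$N(\epsilon)\ge\epsilon^{-1}\exp\big(c\sqrt{\ln(1/\epsilon)}\big).$$

*Proof:* Let $b=p-1$ and $\beta=\ln b$. Fix $a$ with $c<a<\sqrt{8\beta}$, and put $\Lambda=\lceil\sqrt{\ln(1/\delta)}\rceil$. Define
$$\ell_0=\Lambda^2,\qquad\ell_{k+1}=\ell_k+a\sqrt{\ell_k}-\beta k\quad(k<K),$$
where $K$ is the first index with $a\sqrt{\ell_K}\le\beta K$. Clearly $K\ge1$. We show that $K$ is finite and that $K=O(\Lambda)$.

For $k<K$, concavity of the square root gives
$$\sqrt{\ell_{k+1}}-\sqrt{\ell_k}\le\frac a2-\frac{\beta k}{2\sqrt{\ell_k}}.\tag{8}$$
In particular, $\sqrt{\ell_k}\le\Lambda+ak/2$. Put $\rho_k=\sqrt{\ell_k}/k$ and $\gamma=\sqrt{2\beta}-a/2>0$. For $1\le k<K$, Eq. (8) and the arithmetic-geometric mean inequality yield
$$(k+1)(\rho_{k+1}-\rho_k)\le\frac a2-\frac{\beta}{2\rho_k}-\rho_k\le-\gamma.$$
Therefore, whenever $\Lambda\le k\le K$,
$$0<\rho_k\le1+\frac a2-\gamma\ln\frac{k+1}{\Lambda+1}.$$
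This proves that $K=O(\Lambda)$, and hence that $\sqrt{\ell_K}=O(\Lambda)$.

Set $\ell_{K+1}=\ell_K$. By the definition of $K$,
$$\ell_{k+1}+\beta k\ge\ell_k+a\sqrt{\ell_k}\qquad(0\le k\le K).\tag{9}$$
Take $w_k=8e^{-\ell_k}$ and $\sigma=\frac12b^{-K}\exp(-a\sqrt{\ell_K})$. The first condition in (5) holds because $0\le\ell_{k+1}-\ell_k\le a\sqrt{\ell_K}$. The second holds for large $\Lambda$, because $\ln(1/\sigma)=O(\Lambda)$ while $w_0=8e^{-\Lambda^2}$.

Let $k$ be given by Lemma 4 and put $\epsilon=e^{-\ell_k}$. Eqs. (6) and (9) give
$$N(\epsilon)\ge\frac{\exp(\ell_k+a\sqrt{\ell_k})}{288pK^2}.$$
For large $\Lambda$ we have $(a-c)\sqrt{\ell_k}\ge(a-c)\Lambda\ge\ln(288pK^2)$, which gives the stated inequality. Finally, $\Lambda^2\le\ell_k=O(\Lambda^2)$ places $\epsilon$ in $[\delta^C,\delta]$. □

Theorems 1 and 2 together give the main result.

**Corollary 2:** Eq. (2) holds for every $p\ge3$, and the minimum is attained by Algorithm 2 with $b=p-1$.

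## IV. STATIONARY AVERAGING SCHEMES

We now show that the order of rule (1) cannot be improved by changing its formula. The upper bound below uses the summation argument familiar from non-convex conditional gradient methods [8].

**Theorem 3:** Let $p\ge3$ and let Hypothesis 2 hold.

(i) For $0<\epsilon\le1/8$, rule (1) satisfies
$$\frac1{16\epsilon^2}\le N(\epsilon)\le r+\frac{8(r+1)^2}{\epsilon^2}.$$

(ii) Every stationary scheme satisfies $\limsup_{\epsilon\to0}\epsilon^2N(\epsilon)>0$.

*Proof:* The Lipschitz condition gives $\Delta_i\le d_i$, so under rule (1) the step has length $\Delta_i$. By convexity it lowers the cost by at least $\mu_i\Delta_i\ge\Delta_i^2/2$. Hence $\sum\Delta_i^2\le2$.

The gains are 2-Lipschitz, so Hypothesis 2 gives $g(z_i)\le2\sum_{t=i}^{i+r}\Delta_t$ at all but the last $r$ iterations of a run. By the Cauchy-Schwarz inequality, the sum of $g(z_i)^2$ over those iterations is at most $8(r+1)^2$. This proves the upper bound in (i).

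For a stationary scheme and $0<w\le1/4$, let
$$\tau=\sup_{0<d\le1}d\,\phi(wd,d).$$
We use one example that penalizes small values of $\tau$ and another that penalizes large values.

*First example.* Place $x$ and $x'$ in two different blocks, each with range $[0,1/(2w)]$, and start at the origin with
$$v=-w(x+x')+2w\big(|x-x'|-\tfrac12\big)_+.$$
This function is convex and 1-Lipschitz, and its minimum is $-1$.

As long as $x,x'\le1/(4w)$, the minimizer in either variable is the other variable plus $1/2$. Hence $|x-x'|\le1/2$ is preserved, the scheme receives only pairs $(wd,d)$ with $d\le1$, and the two gains add up to $w$. Each step has length at most $\tau$. Therefore
$$N(w/2)\ge\frac1{4w\tau},\tag{10}$$
where the right side is infinite if $\tau=0$. Rule (1) has $\tau=w$, which completes the proof of (i).

Put $\lambda=1/(25\sqrt p\,(r+1))$. If $\tau\le w/\lambda^2$, Eq. (10) gives $\epsilon^2N(\epsilon)\ge\lambda^2/16$ at $\epsilon=w/2$.

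*Second example.* Suppose that $\tau>w/\lambda^2$, and let
$$\epsilon=\sqrt{w\tau},\qquad\sigma=\tau/2,\qquad M=\lfloor\lambda^2/\epsilon^2\rfloor.$$
Then $w\le\epsilon\le\lambda\tau$ and $\epsilon\le\sqrt w$. Choose $h$ in $(0,1]$ with $h\phi(wh,h)\ge\sigma$.

Let $1=t_1<t_2<\cdots$ be the first indices of the maximal intervals on which $m(.)$ is constant. Each such interval has length at most $r$. Put $t_0=0$ and $I=t_M$, and consider the script with the following simple variables.

- For $1\le k\le M$, the variable $x_k$ is in block $m(t_k)$. It has weight $w$, range $[0,h]$ and period $(t_{k-1},t_{k+1}]$, except that $x_M$ is left unclosed.
- For $1\le k<M$, the bait $x'_k$ is in a block other than $m(t_k)$ and $m(t_{k+1})$. It has weight $\epsilon$, range $[0,1]$ and period $(t_k,t_{k+1}]$.

For $t_k\le i<t_{k+1}$ and $i\le I$, the only live variable of block $m(i)$ is $x_k$. It jumps at $t_k$, so the script is legal. Through iteration $I$, each $x_k$ is at most $r\tau$ and no bait moves. Every iteration in $(t_1,t_M]$ therefore offers a gain of $\epsilon$. Moreover, $d_i\le1$ and
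$$u(y_i^j)\ge-Mwr\tau-\epsilon\ge-r\lambda^2-\epsilon\ge-1.$$

Let $R=r\tau\sqrt M+1$, and let $T$ consist of the points of $Q$ in which every block has norm at most $R$. This set contains the points required by Lemma 2. It remains to bound the gradient of $\hat v$ on $T$.

We have $\|\nabla u\|\le\epsilon\sqrt{2M}\le\sqrt2\lambda$. A factor in (3) that involves $x_f$ is at most $x_f+x_f(I+1)$. Each variable occurs in at most six gates, namely two of its own and four as a trigger. Hence the gradient of the sum of the gates is bounded componentwise, in absolute value, by $(\epsilon/\sigma)B(z+z_{I+1})$, where $B$ is a symmetric non-negative matrix with row sums at most six. On $T$, its norm is at most
$$12\sqrt p\,R\,\epsilon/\sigma=24\sqrt p\,\big(r\epsilon\sqrt M+\epsilon/\tau\big)\le24\sqrt p\,(r+1)\lambda.$$
The two bounds add up to at most one, so $v(.)$ is 1-Lipschitz. Lemma 2 now gives $N(\epsilon)\ge M-1\ge\lambda^2/\epsilon^2-2$.

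In both examples $\epsilon$ tends to zero with $w$. This proves (ii). □

## V. CONCLUSION

Under Hypotheses 1 and 3, with $p\ge3$, the cost of preventing jamming depends on the information that a scheme may use. Stationary averaging requires order $\epsilon^{-2}$, which Meyer's rule attains. A clock lowers this to $O\big(\epsilon^{-1}\exp\sqrt{8\ln(p-1)\ln(1/\epsilon)}\big)$, and private memory cannot improve the constant in the exponent. Comparing the gains of different blocks gives $O(p/\epsilon)$.

Both determinism and the third block are needed in Theorem 2. If the $m(i)$ are independent and uniform and $\mu_i=1$, an iteration with $g(z_i)\ge\epsilon$ lowers the cost by at least $\epsilon/p$ on average, so the expected number of such iterations is at most $p/\epsilon$. If $p=2$, plain alternation has $g(z_i)=\Delta_i$ for $i\ge2$, and hence $N(\epsilon)\le1+1/\epsilon$.

Theorem 2 concerns the total number of iterations with a large residual. It does not bound the time of the first visit to an approximate solution. Its examples are in general non-smooth, and their dimension and diameter are allowed to grow as $\epsilon$ decreases. We do not know whether (2) remains true in a fixed dimension or under a uniform bound on second derivatives.
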